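\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\St}{\mathtt{S}}
\newcommand{\Xt}{\mathtt{X}}
\newcommand{\Yt}{\mathtt{Y}}

\title{A Short Proof of the Linear Bound for the A-SIYS Epidemic
and Remarks on Its Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hota and Gupta showed that the infection probabilities of the A-SIYS
epidemic, an SIS model with asymptomatic carriers on an adaptive
activity-driven network, are dominated by a linear system. We prove
their theorem at full strength by fixing the current states of all
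nodes and applying one union bound. The proof needs no stochastic
difference equations, mixed moments or pair probabilities. It also
shows that no coefficient of the linear system can be lowered if the
bound is to hold for all initial conditions.

The same argument gives their bound for the activity-driven A-SIS
epidemic. A two-node example with unequal acceptance rates attains
their bound on its decay ratio and violates the earlier bound that
they questioned.
\end{abstract}

\section{Introduction}

A stochastic epidemic on a network is a Markov chain whose state space
grows exponentially with the number of nodes \cite{pastor}. A standard
way to certify fast extinction is to dominate the infection
probabilities of the nodes by a small linear system and to examine its
spectral radius.

On activity-driven networks \cite{perra}, the contacts are redrawn at
every step. Ogura, Preciado and Masuda \cite{ogura} applied the linear
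method to an adaptive SIS (A-SIS) epidemic on such networks, in which
infected nodes reduce their contacts. Hota and Gupta \cite{hota}
introduced the A-SIYS epidemic, in which only symptomatic nodes do so.
Their main result \cite[Theorem~1]{hota} is a linear bound of
dimension $2n$ for $n$ nodes. Its proof follows \cite{ogura}. It writes
the chain as a random recursion, applies the Weierstrass product
inequality, evaluates the resulting mixed moments by conditioning on
pairs of nodes, and bounds pair probabilities by marginals. The
subsequent work \cite{hota2} treats a related model through the same
recursion and moments. We know of no other proof of the theorem.

On static graphs, Ahn and Hassibi \cite{ahn} and Azizan Ruhi and
Hassibi \cite{ruhi} derived linear bounds by linear programming. A more
direct derivation, which passes through pair probabilities, appears in
\cite[Section~II-A]{ruhi2}. The closest antecedent of our argument is
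the dual feasibility check in \cite[proof of Theorem~III.2]{ruhi},
where the bound is tested on one configuration of the nodes at a time.
That check uses the formula $1-(1-\beta)^k$ for the probability of
infection by $k$ infected neighbors. On an activity-driven network, the
edges at a node are dependent and the corresponding product formula
fails.

In this paper, we observe that testing one configuration at a time is
already a complete proof of the theorem of Hota and Gupta, and that it
needs neither a linear program nor a formula for the infection
probability. Once the configuration is fixed, each term of the bound is
the probability of a single transition or transmission
(Section~\ref{sec:siys}). The tools are classical, and our contribution
is the shorter route.

We then apply the argument to the A-SIS epidemic, for which \cite{hota}
states a corrected form of the bound in \cite{ogura} and omits the
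proof (Section~\ref{sec:sis}). Two exactly solvable examples
(Section~\ref{sec:examples}) and a brief discussion
(Section~\ref{sec:conclusion}) close the paper.

\section{The A-SIYS Epidemic}\label{sec:siys}

We recall the model of \cite{hota}. There are $n\ge2$ nodes
$v_1,\dots,v_n$. At each time $t\in\{0,1,\dots\}$, a node is
susceptible ($\St$), asymptomatic ($\Xt$) or symptomatic ($\Yt$). Nodes
in $\Xt$ or $\Yt$ are \emph{infected}. The list of all $n$ states is
the \emph{configuration}, and its initial distribution is arbitrary.

\begin{definition}\label{def:states}
Let $\beta_x,\beta_y,\delta_x,\delta_y,\nu\in[0,1]$. Given the current
configuration and contact graph, the nodes move as follows.
\begin{enumerate}
\item A node in $\St$ moves to $\Xt$ if some neighbor transmits to it.
Neighbors in $\Xt$ and $\Yt$ transmit independently, with probabilities
$\beta_x$ and $\beta_y$, respectively.
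\item A node in $\Xt$ moves to $\St$ with probability $\delta_x$ and to
$\Yt$ with probability $(1-\delta_x)\nu$.
\item A node in $\Yt$ moves to $\St$ with probability $\delta_y$.
\end{enumerate}
A node that makes none of these moves keeps its state.
\end{definition}

\begin{definition}\label{def:network}
Node $v_i$ has parameters $a_i,\chi_i,\pi_i\in[0,1]$ and
$m_i\in\{1,\dots,n-1\}$. At each time $t\ge0$, the A-SIYS epidemic
performs the following steps, with fresh and independent random
choices.
\begin{enumerate}
\item Node $v_i$ activates with probability $\chi_ia_i$ if it is in
$\Yt$, and with probability $a_i$ otherwise.
\item If active, $v_i$ invites a uniformly random set of $m_i$ other
nodes. Thus it invites any given one with probability
$\bar m_i:=m_i/(n-1)$.
\item Node $v_j$ accepts each invitation with probability $\pi_j$ if it
is in $\Yt$, and with probability $1$ otherwise.
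\item Two nodes share one undirected edge if either accepted an
invitation from the other. Definition~\ref{def:states} is applied to
this graph, which is then erased.
\end{enumerate}
\end{definition}

We say that $v_i$ \emph{reaches} $v_j$ if $v_i$ activates, invites
$v_j$, and is accepted. Let $x_i(t)$ and $y_i(t)$ be the probabilities
that $v_i$ is in $\Xt$ and in $\Yt$ at time $t$.

\subsection{Linear Bound on the State Evolution}

\begin{theorem}[{\cite[Theorem~1]{hota}}]\label{thm:main}
In the A-SIYS epidemic, put
\begin{align}
\beta_x^{ij}&:=\beta_x\big[1-(1-a_i\bar m_i)(1-a_j\bar m_j)\big],
\label{eq:bx}\\
\beta_y^{ij}&:=\beta_y\big[1-(1-a_i\bar m_i\pi_j)
(1-\chi_ja_j\bar m_j)\big].\label{eq:by}
\end{align}
For every $i$ and every $t\ge0$,
\begin{align}
x_i(t+1)&\le(1-\delta_x)(1-\nu)x_i(t)\nonumber\\
&\qquad+\sum_{j\ne i}\big[\beta_x^{ij}x_j(t)+\beta_y^{ij}y_j(t)\big],
\label{eq:x}\\
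y_i(t+1)&=(1-\delta_x)\nu\,x_i(t)+(1-\delta_y)y_i(t).\label{eq:y}
\end{align}
\end{theorem}

\begin{proof}
Both relations are linear in the probabilities. By the law of total
probability, it suffices to prove them given the configuration at time
$t$. Each $x_j(t)$ and $y_j(t)$ is then $0$ or $1$.

If $v_i$ is infected, rules 2 and 3 of Definition~\ref{def:states} give
\eqref{eq:y}, and they give \eqref{eq:x} even without its nonnegative
sum.

If $v_i$ is susceptible, \eqref{eq:y} reads $0=0$, and \eqref{eq:x} is
the union bound, because its $j$-th summand is the probability that
$v_j$ transmits to $v_i$. Indeed, both vanish if $v_j$ is susceptible.
If $v_j$ is symptomatic, the independent events ``$v_i$ reaches $v_j$''
and ``$v_j$ reaches $v_i$'' have probabilities $a_i\bar m_i\pi_j$ and
$\chi_ja_j\bar m_j$. The edge is present unless both fail, and it then
transmits with probability $\beta_y$, which gives \eqref{eq:by}. If
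$v_j$ is asymptomatic, replace $\pi_j,\chi_j,\beta_y$ by $1,1,\beta_x$
to get \eqref{eq:bx}.
\end{proof}

\begin{remark}
Two ingredients of \cite{hota} remain: the probability of an edge, and
the union bound, which takes the place of the Weierstrass inequality.
The saving comes from averaging over the configuration only after the
bound is linear. This removes the random recursion with its edge
indicators and auxiliary Bernoulli variables, the expectations of triple
products, their factorization over pair events, and the passage from
pairs back to marginals (equations (1) and (5)--(10) of \cite{hota} and
the estimates that follow them).
\end{remark}

\subsection{Decay Ratio and Sharpness}

Let $z(t)\in[0,1]^{2n}$ list the $x_i(t)$ followed by the $y_i(t)$. Let
$B_x$ and $B_y$ be the $n\times n$ matrices with zero diagonal and with
off-diagonal entries $\beta_x^{ij}$ and $\beta_y^{ij}$.
Theorem~\ref{thm:main} gives $z(t+1)\le\cA z(t)$ entrywise, where
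\[
\cA:=\begin{bmatrix}
(1-\delta_x)(1-\nu)I+B_x & B_y\\
(1-\delta_x)\nu I & (1-\delta_y)I
\end{bmatrix}.
\]
The \emph{decay ratio} $\alpha$ is the infimum of those $\gamma>0$ for
which there is a constant $C$ with $\|z(t)\|\le C\gamma^t$ for all $t$
and all initial conditions. It does not depend on the norm. We write
$\rho$ for the spectral radius and include the standard deduction of
the eradication criterion.

\begin{theorem}[{\cite[Theorem~2]{hota}}]\label{thm:decay}
The A-SIYS epidemic satisfies $\alpha\le\rho(\cA)$. Hence $z(t)\to0$
whenever $\rho(\cA)<1$.
\end{theorem}

\begin{proof}
Since $\cA$ is nonnegative, induction gives $0\le z(t)\le\cA^tz(0)$, so
$\|z(t)\|_1\le n\|\cA^t\|_1$ in the induced norm. The powers of a matrix
with spectral radius below $1$ tend to zero
\cite[Theorem~5.6.12]{horn}. Thus $\|\cA^t\|_1/\gamma^t$ is bounded for
every $\gamma>\rho(\cA)$.
\end{proof}

The proof of Theorem~\ref{thm:main} also identifies the columns of
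$\cA$: each is the exact result of one step from a single infected
node. For static graphs, the corresponding optimality statement is due
to \cite{ahn,ruhi}.

\begin{corollary}\label{cor:sharp}
A real matrix $\cB$ satisfies $z(t+1)\le\cB z(t)$ for all $t$ and all
initial conditions if and only if $\cB\ge\cA$ entrywise.
\end{corollary}

\begin{proof}
Sufficiency follows from $z(t)\ge0$. For necessity, start from a
configuration with exactly one infected node. For that node the sum in
\eqref{eq:x} is zero, and for every other node the union consists of one
event. Hence $z(1)=\cA z(0)$. These configurations give all $2n$ standard
basis vectors as $z(0)$, so each column of $\cB$ dominates that of $\cA$.
\end{proof}

\section{The A-SIS Epidemic and the Bound of \cite{ogura}}
\label{sec:sis}

The A-SIS epidemic has one infected state. An infected node activates
and accepts like a symptomatic node in Definition~\ref{def:network}. It
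transmits to each susceptible neighbor with probability $\beta$ and
recovers with probability $\delta$. Let $p(t)$ be the vector of
infection probabilities, and define $\alpha$ with $p$ in place of $z$.

\begin{theorem}[{\cite[Theorem~3]{hota}}]\label{thm:sis}
Let $\cF^*_{ii}:=1-\delta$ and, for $j\ne i$,\footnote{The formula for
these entries in \cite{hota} carries an extra summation sign, evidently
a misprint. Keeping it would only weaken the bound.}
\[
\cF^*_{ij}:=\beta\big[1-(1-a_i\bar m_i\pi_j)(1-\chi_ja_j\bar m_j)\big].
\]
The A-SIS epidemic satisfies $p(t+1)\le\cF^*p(t)$ for all $t\ge0$, and
$\alpha\le\rho(\cF^*)$.
\end{theorem}

\begin{proof}
Fix the configuration at time $t$ as before. An infected $v_i$ stays
infected with probability $\cF^*_{ii}$. A susceptible $v_i$ receives a
transmission from $v_j$ with probability $\cF^*_{ij}p_j(t)$, by the
computation that gave \eqref{eq:by}, and the union bound applies. The
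bound on $\alpha$ follows as in Theorem~\ref{thm:decay}.
\end{proof}

For $m_i\equiv m$ and $\bar m=m/(n-1)$, \cite[Proposition~3.2]{ogura}
asserts that $p(t+1)\le\cF p(t)$, where
\[
\cF_{ij}:=(1-\delta)\mathbf 1_{\{i=j\}}
+\beta\big[1-(1-a_i\bar m\pi_i)(1-\chi_ja_j\bar m)\big].
\]
Hota and Gupta pointed out that $\pi_i$ should be $\pi_j$ here, and that
the assertion survives when the acceptance rates are equal. Under mild
conditions, it survives only then.

\begin{corollary}
Suppose $\beta>0$, all $a_i>0$, and $m_i\equiv m<n-1$. Then
$p(t+1)\le\cF p(t)$ holds for all $t$ and all initial conditions if and
only if $\pi_1=\dots=\pi_n$.
\end{corollary}

\begin{proof}
From a single infected node, $p(1)=\cF^*p(0)$. As in
Corollary~\ref{cor:sharp}, the assertion is therefore equivalent to
$\cF\ge\cF^*$. This always holds on the diagonal. For $j\ne i$,
\[
\cF_{ij}-\cF^*_{ij}=\beta a_i\bar m(1-\chi_ja_j\bar m)(\pi_i-\pi_j),
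\]
which has the sign of $\pi_i-\pi_j$. These differences are all
nonnegative exactly when the rates are equal.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Dependent transmissions in the A-SIYS epidemic}

The first example shows that the product formula used on static graphs
is not even an upper bound here.

\begin{example}
Take $n=3$, $\beta_x=1$ and $a_i=m_i=1$ for all $i$. Let $v_1$ be
susceptible and let $v_2,v_3$ be asymptomatic. Each of $v_2,v_3$
transmits to $v_1$ with probability $3/4$, so independent transmissions
would infect $v_1$ with probability $15/16$. In fact $v_1$ is infected
with probability $1$, since it always reaches one of them.
\end{example}

\subsection{An exact decay ratio for the A-SIS epidemic}

The simulations in \cite{hota} cast doubt on the bound
$\alpha\le\rho(\cF)$ that underlies \cite[Theorem~3.3]{ogura}. The next
example refutes it.

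\begin{example}
Take $n=2$, $m=1$, $\beta=\delta=1$ and $0<\varepsilon<1/16$, with
\[
a_1=\pi_2=1,\qquad a_2=\pi_1=\chi_1=\chi_2=\varepsilon.
\]
Every entry of $\cF$ lies in $[0,2\varepsilon]$, so
$\rho(\cF)\le4\varepsilon$. The matrix $\cF^*$ has zero diagonal,
$\cF^*_{12}=1$, and
$\cF^*_{21}=q:=1-(1-\varepsilon^2)(1-\varepsilon)\ge\varepsilon$.

Start with only $v_1$ infected. It recovers at once and infects $v_2$
with probability $q$. In that case $v_2$ recovers at the next step and
surely reinfects $v_1$. Hence $p_1(2k)=q^k$ and $\alpha\ge\sqrt q$.
Together with Theorem~\ref{thm:sis}, this gives
\[
\alpha=\rho(\cF^*)=\sqrt q\ge\sqrt\varepsilon>4\varepsilon\ge\rho(\cF).
\]
\end{example}

\section{Discussion and Conclusion}\label{sec:conclusion}

The linear bounds of \cite{hota} are averages of union bounds, one for
each configuration. They hold for the exact Markov chain, and their
proof uses no mean-field approximation and no independence between
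transmissions from different nodes.

Corollary~\ref{cor:sharp} concerns one-step linear bounds in the
marginals. It does not say that $\alpha=\rho(\cA)$, which fails whenever
$\rho(\cA)>1$. Sharper estimates of the decay ratio may come from
following several steps at once, or from tracking pairs of nodes as
\cite{ruhi2} does on static graphs.

\begin{thebibliography}{9}

\bibitem{pastor}
R.~Pastor-Satorras, C.~Castellano, P.~Van~Mieghem, and A.~Vespignani,
``Epidemic processes in complex networks,'' \emph{Rev. Mod. Phys.},
vol.~87, no.~3, p.~925, 2015.

\bibitem{perra}
N.~Perra, B.~Gon\c{c}alves, R.~Pastor-Satorras, and A.~Vespignani,
``Activity driven modeling of time varying networks,'' \emph{Sci. Rep.},
vol.~2, art.~469, 2012.

\bibitem{ogura}
M.~Ogura, V.~M. Preciado, and N.~Masuda, ``Optimal containment of
epidemics over temporal activity-driven networks,'' \emph{SIAM J. Appl.
Math.}, vol.~79, no.~3, pp.~986--1006, 2019. arXiv:1802.08961.

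\bibitem{hota}
A.~R. Hota and K.~Gupta, ``A generalized SIS epidemic model on temporal
networks with asymptomatic carriers and comments on decay ratio,''
arXiv:2008.00826, 2020.

\bibitem{hota2}
A.~R. Hota, T.~Sneh, and K.~Gupta, ``Impacts of game-theoretic
activation on epidemic spread over dynamical networks,''
arXiv:2011.00445, 2020.

\bibitem{ahn}
H.~J. Ahn and B.~Hassibi, ``On the mixing time of the SIS Markov chain
model for epidemic spread,'' in \emph{Proc. 53rd IEEE Conf. Decision and
Control}, 2014.

\bibitem{ruhi}
N.~Azizan~Ruhi and B.~Hassibi, ``SIRS epidemics on complex networks:
Concurrence of exact Markov chain and approximated models,'' in
\emph{Proc. 54th IEEE Conf. Decision and Control}, 2015,
pp.~2919--2926. arXiv:1503.07576.

\bibitem{ruhi2}
N.~Azizan~Ruhi, C.~Thrampoulidis, and B.~Hassibi, ``Improved bounds on
the epidemic threshold of exact SIS models on complex networks,''
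arXiv:1603.05095, 2016.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed.
Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
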